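# Distributed Loss Minimization on Sparse Data in Õ(√d) Rounds with Nearly Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized loss minimization in a star network of $K$ machines, where every example has at most $s$ nonzero features out of $d$, given in fixed point. For convex losses that are smooth or Lipschitz, and a separable strongly convex regularizer, we give a randomized algorithm that reaches duality gap $\epsilon$ in $\tilde O(\sqrt d)$ rounds with $\tilde O(sd)$ bits per machine in total. The data may be partitioned arbitrarily. The number of examples, the regularization parameter and the accuracy enter these two bounds only through logarithms. Local work is polynomial and uses exact real arithmetic. For polylogarithmic $s$ and sufficiently small inverse-polynomial $\epsilon$, the number of bits is optimal up to logarithmic factors. Earlier interior-point protocols for the related sparse linear programs use $\tilde O(\sqrt d)$ iterations and $\tilde O(sd^{1.5})$ bits.

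## 1 Introduction

Large training sets are often stored on many machines, and moving information between them can cost more than processing it. We consider the regularized loss minimization (RLM) problem

$$\min_{w\in\mathbb R^d}P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\lambda g(w), \tag{1}$$

with the examples divided among $K$ machines.

Yang [1] introduced distributed stochastic dual coordinate ascent (DisDCA) for this problem. With $m$ local updates per round, its basic variant takes $\tilde O(n/(mK)+1/(\lambda\gamma))$ rounds for $(1/\gamma)$-smooth losses. For $L$-Lipschitz losses the second term is $L^2/(\lambda\epsilon)$. In these bounds, local work saves communication only inside an effective region of $m$ and $K$, which shrinks as $\lambda$ or $\epsilon$ decreases.

The analysis in [1] charges a dense vector to each round, but notes that sparse data would allow messages whose length depends on the number of sampled examples. We follow up this observation and ask how little communication sparse data require. Our contributions are as follows.

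- We present Distributed Sampled-Metric Descent (DisSMD). It runs $\tilde O(\sqrt d)$ iterations, each broadcasting $\tilde O(\sqrt d)$ sampled examples, and only logarithmically many dense reduce steps. Under the assumptions of Section 3, which cover SVMs and logistic regression with $\ell_2$ or elastic net regularization, it uses $\tilde O(sd)$ bits per machine.
- We show that $\Omega(Kd)$ bits in total are necessary at inverse-polynomial accuracy, even for $s=1$.
- As an application, exact minimum-cost circulation on $d$ vertices with polynomially bounded integer data takes $\tilde O(\sqrt d)$ rounds and $\tilde O(d)$ bits per machine simultaneously.

## 2 Related Work

DisDCA builds on sequential dual coordinate ascent [2]. Local dual solvers were analyzed further in [3, 4] and accelerated in [5]. These bounds are polynomial in $1/(\lambda\gamma)$ or $1/(\lambda\epsilon)$. Arjevani and Shamir [6] prove round lower bounds of this kind for general local objectives, under a structural assumption on the algorithm and in sufficiently large dimension.

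Cutting-plane methods avoid this dependence, at a cost of $\tilde O(d)$ rounds and $\tilde O(d^2)$ bits per machine. Vempala et al. [7] and Ghadiri et al. [8] study bit complexity. The latter obtain $\tilde O(Kd+d^2)$ total bits for least squares and $\tilde O(Kd^{1.5}+d^2)$ for well-conditioned linear programs, without assuming sparsity.

The closest work is by Gholizadeh and Jiang [9]. They solve $s$-sparse linear programs with two-sided constraints, which are dual to problems with hinge-type losses, using $\tilde O(sd^{1.5})$ bits between two parties. They and van den Brand et al. [10] obtain $\tilde O(d^{1.5})$ bits for minimum-cost flow. Blikstad et al. [11] use sparse cutting planes to obtain nearly linear communication for bipartite matching. The $\tilde O(\sqrt d)$ iteration bound for linear programming is due to Lee and Sidford [12].

We borrow control variates [13], randomized smoothing [14], accumulated metrics and proximal regularizers [15, 16], and barrier-like regularization [17]. Lemma 4 belongs to the study of $\ell_1$ row sampling [18] and its online and adaptive relatives [19, 20, 21]. Its proof uses Maurey's empirical method [22], sequential chaining [23] and a symmetrization inequality in the style of [24]. The lower bound is the standard XOR argument [25]. Alistarh and Korhonen [26] prove a closely related bound.

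## 3 Distributed Sampled-Metric Descent

The dual of (1) is

$$D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda g^*\Big(\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i\Big). \tag{2}$$

Machine $k$ holds $n_k\ge1$ examples and has one link to a master. Messages are bit strings. We count both directions, and a broadcast is charged to every link. No shared randomness is assumed. Local computation uses exact real arithmetic, including one-dimensional integrals and proximal maps of the losses and of the $g_l$ below. We make three assumptions.

- Each $\phi_i$ is convex and nonnegative, with $\phi_i(0)\le1$. The losses are all $(1/\gamma)$-smooth or all $L$-Lipschitz.
- $g(w)=\sum_lg_l(w_l)$, where each $g_l:\mathbb R\to[0,\infty)$ is 1-strongly convex and $g_l(0)=0$. The slopes of the $g_l$ on $|y|\le1+\sqrt{2/\lambda}$ are at most $\Gamma$ in absolute value.
- Each $x_i$ satisfies $\|x_i\|_2\le1$ and has at most $s$ nonzero entries, each a multiple of $2^{-\Lambda_0}$.

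The notation $\tilde O$ hides a fixed polynomial in $\Lambda_0$ and the logarithms of $n$, $d$, $1/\epsilon$, $\lambda+1/\lambda$, $\Gamma$, and $1/\gamma$ or $L$.

### 3.1 The DisSMD Algorithm

Appendix A.2 reduces (1) to minimizing

$$F(w)=\sum_{i=1}^nf_i(x_i^\top w),\qquad F(0)\le R,\qquad \|w\|_1\le R\,(1+e(w))\ \text{ for all }w. \tag{3}$$

Here $e(w)=F(w)-\min F$, each $f_i$ is nonnegative, convex and 1-Lipschitz, $x_i\ne0$, and $R\ge1$ is a known power of two.

**Parameters.** Let $\Lambda$ be the smallest power of two above $C_0(\Lambda_0+\log(2ndR/\epsilon))$, where $C_0$ is a large absolute constant. Set

$$\theta=\Lambda^{-1},\quad\delta=\Lambda^{-3},\quad\zeta=\Lambda^{-7},\quad J=\Lambda^{17},\quad m=\lceil\sqrt d\rceil,\quad T=\Lambda^{36}m.$$

Let $\iota$ be the largest power of two not exceeding $\epsilon/(8nR)$.

**Splitting the losses.** Each example carries a dual slope $\beta_i$ for which $f_i(y)-\beta_iy$ is bounded below. Let $\tilde\beta_i=\iota\lfloor\beta_i/\iota\rfloor$. The example gives two pieces $j=(i,\pm)$:

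$$a_j=\pm x_i,\qquad\rho_j^0(y)=\int_{-\infty}^y\big[\pm(f_i'(\pm\tau)-\beta_i)\big]_+d\tau,\qquad\rho_j(y)=\rho_j^0(y)+\iota_jy,$$

where $\iota_{(i,-)}=\iota$ and $\iota_{(i,+)}=\iota+\beta_i-\tilde\beta_i$. Each $\rho_j$ is convex with $\iota\le\rho_j'\le3$. Differentiation shows that

$$F(w)=v^\top w+\sum_j\rho_j(a_j^\top w)+\text{const},\qquad v=\sum_i\tilde\beta_ix_i. \tag{4}$$

Below, $\xi$ is an exponential random variable of mean one. A bar denotes an average over $t=1,\dots,T$ with weights proportional to $\eta_t$.

> **DisSMD.** Set all $\beta_i=0$. Run **Phase** $\lfloor\log_2(R/\epsilon)\rfloor+1$ times and return the last $\bar w$.
>
> **Procedure Phase**
>
> **Reduce:** compute $v$ and broadcast it.
>
> **Let:** $w_1=0$. Start a list of *stored rows* with $R^{-2}\mathbf e_1,\dots,R^{-2}\mathbf e_d$. Every row $b$ enters this list with $u_b=0$ and $q_b=1$.
>
> **Iterate:** for $t=1,\dots,T$
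>
> 1. Let $M_t=\sum_bbb^\top/q_b$, summed over the stored rows, and $\|a\|_t=(a^\top M_t^{-1}a)^{1/2}$.
> 2. The owner of piece $j$ computes $\sigma_j=\zeta\|a_j\|_t$, the slope $z_j=\mathrm E\,\rho_j'(a_j^\top w_t+\sigma_j\xi)$, and the power of two $\omega_j\in[\|a_j\|_t,2\|a_j\|_t)$.
> 3. Define, without forming them,
> $$h_t=v+\sum_jz_ja_j,\qquad N_t=M_t^{-1/2}\Big(\sum_j\frac{z_ja_ja_j^\top}{\|a_j\|_t}\Big)M_t^{-1/2}.$$
> Let $G_t=\|h_t\|_t$ and $H_t=\|N_t\|_F$. Use a sketch to find a power of two $\eta_t$ with $\Lambda^{-8}/8\le\eta_t(G_t+H_t)\le\Lambda^{-8}$.
> 4. Draw and broadcast $(J+1)m$ independent rows. Each equals $\delta a_j/\omega_j$ with probability $\theta\eta_tz_j\omega_j/(\delta m)$, and is zero with the remaining probability.
> 5. Let $\hat h_t=\eta_tv+(\theta J)^{-1}(\text{sum of the first }Jm\text{ rows})$ and $w_{t+1}=w_t-M_t^{-1}\hat h_t$.
> 6. For every stored row, replace $(u_b,q_b)$ by
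> $$u_b'=u_b+b^\top(w_{t+1}-w_t),\qquad q_b'=q_b+2u_b'(u_b'-u_b).$$
> Then store the last $m$ drawn rows.
>
> **Update:** $\beta_i\leftarrow\tilde\beta_i+\bar z_{(i,+)}-\bar z_{(i,-)}$.

Figure 1: The DisSMD algorithm. Appendix A.1 implements steps 3 and 4 with finite messages.

**Remark:** Every machine reconstructs $w_t$ and $M_t$ from the broadcasts, so neither is transmitted. Step 6 maintains

$$q_b=1+u_b^2+(\text{sum of the squared past increments of }u_b). \tag{5}$$

A stored row therefore stiffens the metric near the point where it was added, and fades as the iterate moves away.

### 3.2 Convergence Analysis: Computation, Rounds and Bits

All proofs are in the supplementary materials.

**Theorem 1.** *Under the three assumptions above, let $\epsilon\in(0,1]$. For every partition of the data, DisSMD with the reduction of Appendix A.2 produces $w$ and $\alpha$ such that $P(w)-D(\alpha)\le\epsilon$ with probability at least $9/10$. It uses*

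$$\tilde O(\sqrt d)\ \text{rounds}\qquad\text{and}\qquad\tilde O(sd)\ \text{bits on each link}.$$

*Every machine learns $w$ and its own coordinates of $\alpha$. Machine $k$ performs $\tilde O(\sqrt d\,(n_ks^2+d^3))$ local operations.*

**Remark:** The theorem covers the hinge loss at high accuracy. It is of interest when $n\gg Kd$, since otherwise sending all the data is equally cheap.

**The tradeoff.** Suppose that a message can hold only $\tilde O(m')$ examples, with $1\le m'\le\sqrt d$. Splitting our messages gives $\tilde O(d/m')$ rounds with the same total traffic. The round bound thus falls in proportion to $1/m'$ throughout $m'\le\sqrt d$. Unlike the effective region in [1], this range does not depend on $\lambda$, $\gamma$ or $\epsilon$. The price is a matrix factorization in each iteration and the disclosure of $\tilde O(d)$ sampled feature vectors.

For polylogarithmic $s$, further local computation can save only logarithmic factors in bits.

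**Theorem 2.** *Let $0<\epsilon<1/(2dK^2(2+\lambda d))$. Suppose that on every ridge regression instance with $s=1$ and $n=Kd$ satisfying our assumptions, a protocol lets the master output an $\epsilon$-minimizer of (1) with probability $9/10$. Then it uses at least $K(0.9d-1)$ bits in total in the worst case.*

### 3.3 Network Flows and a Comparison with Interior-Point Methods

An arc of a flow network corresponds to a hinge loss on an example with two nonzero features.

**Corollary 3.** *Let $K$ machines hold the arcs of a directed graph on $d$ vertices. Assume that the number of arcs and the magnitudes of the integer costs and capacities are polynomial in $d$. With probability $9/10$, the machines can find an exact minimum-cost circulation, or a maximum flow, in $\tilde O(\sqrt d)$ rounds with $\tilde O(d)$ bits per link. Each machine learns the flow on its own arcs.*

The protocol of [9] follows a central path and spends $\tilde O(sd)$ bits per iteration. DisSMD maintains neither centrality nor exact dual feasibility. Instead, each iteration lowers a smoothed objective in expectation by about $G_t+H_t$, up to logarithmic factors. Both the smoothing bias and the number of samples needed are governed by

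$$\operatorname{tr}N_t=\sum_jz_j\|a_j\|_t\le\sqrt d\,H_t. \tag{6}$$

This inequality is the source of both the $\tilde O(\sqrt d)$ iterations and the $\tilde O(\sqrt d)$ samples per iteration.

## 4 Conclusions

Under the assumptions of Section 3, RLM on $s$-sparse data can be solved to high accuracy in $\tilde O(\sqrt d)$ rounds with the traffic of $\tilde O(s)$ dense reduce steps. We have not shown that the factor $s$ or the number of rounds is necessary, and we do not treat nonseparable regularizers. The logarithmic exponents are large and unoptimized, and we report no experiments.

# Supplementary Materials

## A Proof of Theorem 1

We first analyze one phase on problem (3). The letter $C$ denotes absolute constants independent of $C_0$. Since $C_0$ is large, $\Lambda$ exceeds each such constant, and every fixed polynomial in $n,d,R,1/\epsilon,\Lambda$ that appears below is at most $e^{\Lambda/4}$.

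Fix $\Delta\in[\epsilon,R]$. It is used only in the analysis.

**Lemma 1 (smoothing).** *Let $\rho$ be convex with $\iota\le\rho'\le3$. For $\sigma>0$ put*

$$S(y,\sigma)=\mathrm E\rho(y+\sigma\xi),\qquad z=\mathrm E\rho'(y+\sigma\xi),\qquad\mu=\sigma\,\mathrm E[\xi\rho'(y+\sigma\xi)].$$

*Then $S$ increases with $\sigma$, $\ \sigma z\le\mu\le\Lambda\sigma z$, and $0\le S(y,\sigma)-\rho(y)\le\Lambda\sigma z$. If $|x|\le\sigma$ and $|\varrho|\le1/\Lambda$, then*

$$S(y+x,\sigma(1+\varrho))\le S(y,\sigma)+zx+\mu\varrho+C\sigma z\,(x^2/\sigma^2+\Lambda^2\varrho^2).$$

*Proof.* We have $3\,\mathrm E[\xi^2;\xi>\Lambda-1]\le\iota\le z$. Splitting the expectation at $\Lambda-1$ gives, for all $y$ and $\sigma$,

$$\mathrm E[\xi^k\rho'(y+\sigma\xi)]\le\Lambda^kz,\qquad k=1,2. \tag{7}$$

The variables $\xi$ and $\rho'(y+\sigma\xi)$ are nonnegatively correlated, so $\mu\ge\sigma z$. Also $0\le\rho(y+\sigma\xi)-\rho(y)\le\sigma\xi\rho'(y+\sigma\xi)$. This proves the first claims.

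For the last claim we may assume by mollification that $\rho$ is smooth. For a polynomial $p$ that is nonnegative and nondecreasing on $[0,\infty)$, integration by parts gives

$$\mathrm E[\rho''(y+\sigma\xi)p(\xi)]\le\sigma^{-1}\mathrm E[\rho'(y+\sigma\xi)p(\xi)].$$

Follow the segment $(y+\tau x,\sigma(1+\tau\varrho))$ for $\tau\in[0,1]$, and write $z_\tau,S_\tau$ for the values along it. The width stays above $\sigma/2$. The last display and (7) give

$$|z_\tau'|\le2(|x|/\sigma+\Lambda|\varrho|)z_\tau\le4z_\tau,\qquad S_\tau''\le4\sigma^{-1}(x^2+\sigma^2\Lambda^2\varrho^2)z_\tau.$$

Hence $z_\tau\le e^4z$, and Taylor's formula finishes the proof. ∎

Let $S_j$ be the smoothing of $\rho_j$. Define

$$\Phi_t=\Delta+e(w_t)+\sum_j\big[S_j(a_j^\top w_t,\sigma_{j,t})-\rho_j(a_j^\top w_t)\big],\qquad\psi_t=\Lambda\sum_j\sigma_{j,t}z_{j,t}.$$

By Lemma 1 and (6), whenever step 3 succeeds,

$$\Delta\le\Phi_t\le\Delta+e(w_t)+\psi_t,\qquad\eta_t\psi_t\le m. \tag{8}$$

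Within iteration $t$ we use the normalized quantities

$$\hat a_j=\frac{M_t^{-1/2}a_j}{\|a_j\|_t},\qquad p_b=\frac{M_t^{-1/2}b}{\sqrt{q_b}},\qquad\nu=M_t^{1/2}(w_{t+1}-w_t),\qquad c_b=p_b^\top\nu.$$

Here $b$ ranges over the rows stored before the iteration, so $\sum_bp_bp_b^\top=I$. Let $B$ be the sum of $M_t^{-1/2}bb^\top M_t^{-1/2}$ over the $m$ newly stored rows.

Call the iteration *good* if step 3 succeeds, $|\hat a_j^\top\nu|\le\zeta$ for all $j$, $|c_b|\le\zeta$ for all $b$, and $\|B\|\le\Lambda^{-4}$.

**Lemma 2 (descent).** *Condition on the past and on a successful step 3. The iteration is good with probability at least $1-e^{-\Lambda/2}$. Moreover $\mathrm E\|\nu\|_2^2\le2m$, and*

$$\mathrm E\big[\mathbf 1_{\rm good}(\Phi_{t+1}-\Phi_t)\big]\le-\Lambda^{-20}(G_t+H_t).$$

*Proof.* We drop the subscript $t$.

*Moments and concentration.* The sampling rule gives

$$\mathrm E\nu=-\eta M^{-1/2}h,\qquad\operatorname{Cov}\nu\preceq\Lambda^{-19}\eta N,\qquad\tfrac12\theta\delta\eta N\preceq\mathrm EB\preceq\theta\delta\eta N. \tag{9}$$

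Together with (6), this gives $\mathrm E\|\nu\|_2^2\le2m$.

Let $\|x\|_2\le1$. The mean of $x^\top\nu$ is at most $\Lambda^{-8}$ in absolute value. Its centered part is a sum of independent terms bounded by $2\Lambda^{-19}$, with variance at most $\Lambda^{-27}$. By Bernstein's inequality, $\Pr(|x^\top\nu|>\zeta)\le e^{-\Lambda}$.

The matrix Chernoff bound [28] states that a sum $B$ of independent positive semidefinite $d\times d$ matrices, each of norm at most $\delta^2$, satisfies $\Pr(\|B\|\ge\tau)\le d(e\|\mathrm EB\|/\tau)^{\tau/\delta^2}$ for $\tau\ge\|\mathrm EB\|$. We apply it with $\tau=\Lambda^{-4}$ and $\|\mathrm EB\|\le\Lambda^{-12}$. A union bound proves the probability claim.

*Change of the metric.* Since $\sum_bp_bp_b^\top=I$, for all scalars $k_b$ and symmetric matrices $A$,

$$\Big(\sum_bk_bp_bp_b^\top\Big)^2\preceq\sum_bk_b^2p_bp_b^\top,\qquad\sum_b(p_b^\top Ap_b)^2\le\|A\|_F^2. \tag{10}$$

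Assume that the iteration is good. Put $\kappa_b=u_b/\sqrt{q_b}\in[-1,1]$, so that $q_b'/q_b=1+2\kappa_bc_b+2c_b^2$. Define

$$Q=\sum_bc_b^2p_bp_b^\top,\qquad X=\sum_b(2\kappa_bc_b+2c_b^2)p_bp_b^\top.$$

Because $1/(1+x)\ge1-x$, the matrix $M'=M_t^{-1/2}M_{t+1}M_t^{-1/2}$ satisfies $M'\succeq I-X+B$. By (10), $X^2\preceq9Q$. We use $(I-A)^{-1}\preceq I+A+2A^2$ for $\|A\|\le1/2$, together with $(X-B)^2\preceq2X^2+2B^2$, to obtain

$$M'^{-1}\preceq I+2Y,\qquad Y=\sum_b\kappa_bc_bp_bp_b^\top+19Q-\tfrac14B.$$

Thus the new widths are at most $\sigma_j(1+\varrho_j)$, where $\varrho_j=\hat a_j^\top Y\hat a_j$. Also $\|Y\|\le1/\Lambda$, and (10) gives $Y^2\preceq8Q+\Lambda^{-4}B$.

*Change of the potential.* By (4), $\Phi$ equals $v^\top w+\sum_jS_j$ up to a constant. We have $\sum_j\sigma_jz_j\hat a_j\hat a_j^\top=\zeta N$. Hence $W=\sum_j\mu_j\hat a_j\hat a_j^\top$ satisfies $\zeta N\preceq W\preceq\Lambda\zeta N$. Summing Lemma 1 over $j$ and using $\varrho_j^2\le\hat a_j^\top Y^2\hat a_j$ gives

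$$\Phi_{t+1}-\Phi_t\le h^\top M^{-1/2}\nu+\operatorname{tr}(WY)+C\zeta^{-1}\nu^\top N\nu+C\zeta\Lambda^2\operatorname{tr}(NY^2)\le Z,$$

where

$$Z=h^\top M^{-1/2}\nu+\sum_b\kappa_bc_b\,p_b^\top Wp_b+C\zeta^{-1}\big(\nu^\top N\nu+\operatorname{tr}(NQ)\big)-\frac\zeta8\operatorname{tr}(NB).$$

The variable $Z$ is defined on all outcomes. By (9), $U=\mathrm E\nu\nu^\top$ has $\|U\|_F\le\eta^2G^2+\Lambda^{-19}\eta H$. By Cauchy–Schwarz and (10), both $\mathrm E\,\nu^\top N\nu$ and $\mathrm E\operatorname{tr}(NQ)$ are at most $H\|U\|_F$. In the same way, the second term of $Z$ has mean at most $\eta G\|W\|_F\le\Lambda^{-6}\eta GH$. Therefore

$$\mathrm EZ\le-\eta G^2+\Lambda^{-6}\eta GH+C\Lambda^7H(\eta^2G^2+\Lambda^{-19}\eta H)-\frac{\Lambda^{-11}}{16}\eta H^2.$$

Since $\Lambda^{-6}GH\le G^2/4+\Lambda^{-12}H^2$ and $\eta H\le\Lambda^{-8}$,

$$\mathrm EZ\le-\eta\big(G^2/2+\Lambda^{-11}H^2/32\big)\le-2\Lambda^{-20}(G+H).$$

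On every outcome $\|\nu\|_2\le3m$, so $|Z|\le Cm^2\Lambda^7(G+H)$. Removing the bad outcomes changes the mean of $Z$ by at most $e^{-\Lambda/2}$ times this bound, which is less than $\Lambda^{-20}(G+H)$. ∎

**Lemma 3 (regret).** *Suppose that all iterations are good. Let $w_{(b)}$ be the iterate at which the stored row $b$ starts with $u_b=0$. Then for all $w$,*

$$\sum_t\hat h_t^\top(w_t-w)\le10\sum_b|b^\top(w-w_{(b)})|+\sum_t\|\nu_t\|_2^2.$$

*Proof.* Step 5 says that $-\hat h_t=\sum_bb\,(u_b'-u_b)/q_b$. Hence row $b$ contributes

$$b^\top(w-w_{(b)})\sum_t\frac{u'-u}q-\sum_t\frac{u(u'-u)}q,$$

where we omit the subscripts $b,t$. For the second sum, step 6 gives

$$-\frac{u(u'-u)}q=c^2-\frac{q'-q}{2q}\le c^2-\frac12\log\frac{q'}q.$$

The logarithms telescope to a nonnegative number, and $\sum_bc_b^2=\|\nu\|_2^2$.

It remains to show that $|\sum_t(u'-u)/q|\le10$. By (5), $q=\ell^2+u^2$, where $\ell$ starts at $1$ and $\ell'^2=\ell^2+(u'-u)^2$. Let $I(u,\ell)=\int_0^u(\ell^2+x^2)^{-1}dx$, so that $|I|\le\pi/2$. Since $|u'-u|\le\sqrt q/4$,

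$$\Big|I(u',\ell)-I(u,\ell)-\frac{u'-u}q\Big|\le3\,\frac{\ell'^2-\ell^2}{\ell'^3}.$$

Extending the range of integration to infinity gives

$$|I(u',\ell')-I(u',\ell)|\le\frac\pi2\Big(\frac1\ell-\frac1{\ell'}\Big).$$

The first errors sum to at most $3\int_1^\infty x^{-3/2}dx=6$, and the second to at most $\pi/2$. The total is at most $\pi+6<10$. ∎

**Lemma 4 (adaptive sampling).** *Let $b_1,\dots,b_N$, with $N\le e^\Lambda$, be an adapted sequence of vectors whose conditional laws have finite support. Assume that the first $N_0$ are deterministic and span the space. Put $\Sigma_t=\sum_{r<\max(t,N_0+1)}b_rb_r^\top$, and assume that $b_t^\top\Sigma_t^{-1}b_t\le2\delta^2$ always. Let $\chi_t:\mathbb R\to\mathbb R$ be fixed, positively homogeneous and 2-Lipschitz. With probability at least $1-e^{-\Lambda}$, for all $x$,*

$$\sum_{t>N_0}\big[\chi_t(b_t^\top x)-\mathrm E_t\chi_t(b_t^\top x)\big]\le\theta\sum_{t\le N}|b_t^\top x|.$$

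*Here $\mathrm E_t$ integrates over $b_t$ given the past, with $x$ held fixed.*

*Proof.* For a sequence of vectors $U=(U_t)_{t>N_0}$, define

$$[U]^2=\sum_{t>N_0}\big[(b_t^\top U_t)^2+\mathrm E_t(b_t^\top U_t)^2\big],\qquad\mathcal D(U)=\sum_{t>N_0}\big[\chi_t(b_t^\top U_t)-\mathrm E_t\chi_t(b_t^\top U_t)\big].$$

On each outcome, $[\cdot]$ is a Hilbert seminorm.

*Atoms.* Consider the predictable sequences $A^r_t=\mathbf 1_{t>r}\Sigma_t^{-1}b_r$. Fix $r$ and let $X_t=(b_t^\top A_t^r)^2\le4\delta^4$. For $t>\max(r,N_0)$, the Sherman–Morrison formula gives

$$X_t\le2\big(b_r^\top\Sigma_t^{-1}b_r-b_r^\top\Sigma_{t+1}^{-1}b_r\big).$$

Thus $\sum_tX_t\le4\delta^2$. Any $Y\in[0,1]$ satisfies $\mathrm Ee^{-Y}\le e^{-\mathrm EY/2}$. Apply Markov's inequality to the resulting supermartingale, with $Y_t=X_t/(4\delta^4)$. Except with probability $e^{-3\Lambda}$,

$$\sum_t\mathrm E_tX_t\le2\sum_tX_t+24\delta^4\Lambda\le9\delta^2.$$

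Hence $[A^r]\le4\delta$ for all $r$, except with probability $e^{-2\Lambda}$.

*Increments.* Let $X$ be a random variable and $X'$ an independent copy. Jensen's inequality and symmetry give

$$\mathrm Ee^{a(X-\mathrm EX)-a^2(X^2+\mathrm EX^2)}\le\mathrm E\big[\cosh(a(X-X'))\,e^{-a^2(X-X')^2/2}\big]\le1.$$

Thus, for predictable $U,U'$ and fixed $a,\tau>0$, except with probability $e^{-\tau}$,

$$\mathcal D(U)-\mathcal D(U')\le4a[U-U']^2+\tau/a. \tag{11}$$

For $k=1,2,4,\dots$, let $\mathcal U_k$ be the family of averages of $k$ signed atoms $\pm A^r$. It is indexed by a fixed set of size $(2N)^k$. Put $\mathcal U_{1/2}=\{0\}$. Apply (11) to all pairs in $\mathcal U_k\times\mathcal U_{k/2}$, with $\tau=6k\Lambda$ and $a=k\sqrt\Lambda/\delta$. The total failure probability is at most $2e^{-2\Lambda}$.

*Chaining.* Fix an outcome on which these bounds hold, and normalize $\sum_r|b_r^\top x|=1$. For every $t>N_0$ we have $x=\sum_r(b_r^\top x)A_t^r$. The constant sequence $x$ is therefore a convex combination of signed atoms. Averaging $k$ independent atoms from this combination shows that some $U^k\in\mathcal U_k$ has $[x-U^k]\le4\delta/\sqrt k$.

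It follows that $[U^k-U^{k/2}]\le10\delta/\sqrt k$, and (11) bounds each increment of $\mathcal D$ by $406\,\delta\sqrt\Lambda$. Stop at the first $k\ge N$. Cauchy–Schwarz then gives

$$|\mathcal D(x)-\mathcal D(U^k)|\le2\sqrt{2N}\,[x-U^k]\le12\delta.$$

There are at most $2\Lambda$ levels, so $\mathcal D(x)\le C\delta\Lambda^{3/2}\le\theta$. ∎

To measure the quality of the dual slopes, define

$$r_i(y)=f_i(y)-\beta_iy-\inf_\tau\,(f_i(\tau)-\beta_i\tau),\qquad r(w)=\sum_ir_i(x_i^\top w).$$

Then $r_i(y)=\rho^0_{(i,+)}(y)+\rho^0_{(i,-)}(-y)$.

**Lemma 5 (one phase).** *Suppose that $r(w)\le2e(w)+\Delta$ for all $w$, and that each execution of step 3 fails with conditional probability at most $e^{-\Lambda}$. With probability at least $1-3\Lambda^{-2}$, the phase returns $\bar w$ with $e(\bar w)\le\Delta/8$, and the new slopes satisfy $r^{\rm new}(w)\le2e(w)+\Delta/2$ for all $w$.*

*Proof.* Stop the process after its first bad iteration, and regard all later rows as zero. A bad iteration occurs with probability at most $2Te^{-\Lambda/2}$. The conclusions below refer to outcomes without one. Write $e_t=e(w_t)$, and let $\bar e$ be the weighted average of the $e_t$.

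*Step 1: the step sizes are large in total.* We have $\log(\Phi_1/\Delta)\le\Lambda$. Apply Lemma 2 together with $\log(\Phi_{t+1}/\Phi_t)\le(\Phi_{t+1}-\Phi_t)/\Phi_t$, and telescope over the good iterations. This gives

$$\mathrm E\sum_t\frac{G_t+H_t}{\Phi_t}\le\Lambda^{21},\qquad\mathrm E\sum_t\|\nu_t\|_2^2\le2Tm,$$

where the sums run over executed iterations with a successful step 3. By Markov's inequality, except with probability $2\Lambda^{-2}$,

$$\sum_t\frac1{\eta_t\Phi_t}\le\Lambda^{32},\qquad\sum_t\|\nu_t\|_2^2\le2\Lambda^2Tm. \tag{12}$$

Cauchy–Schwarz gives $\sum_t\eta_t\Phi_t\ge T^2\Lambda^{-32}=\Lambda^4Tm$. By (8), $\sum_t\eta_t(e_t+\Delta)\ge(\Lambda^4-1)Tm$. Setting $\epsilon_0=\Lambda^3Tm/\sum_t\eta_t$, we obtain

$$\bar\psi\le\epsilon_0\le(\bar e+\Delta)/50. \tag{13}$$

*Step 2: from the samples to the full sums.* Lift each row $b$ drawn in iteration $t$ to $\mathbf b=(b,-b^\top w_t)\in\mathbb R^{d+1}$. Precede the lifted rows by a deterministic block consisting of $\delta^{-2}$ copies of each $(R^{-2}\mathbf e_l,0)$ and $4Tm$ copies of $(0,1)$.

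We check the leverage hypothesis of Lemma 4. It is immediate for the deterministic block. A stored row drawn in a good iteration $t'<t$ has $|b^\top(w_{t'+1}-w_{t'})|\le1$, so

$$|b^\top(w_t-w_{t'})|\le|u_b|+1\le\sqrt{2q_b}.$$

The same bound holds for the initial stored rows, with $w_{t'}=0$. There are at most $2Tm$ stored rows. Hence, for all $(w,\tau)$,

$$(w-\tau w_t)^\top M_t(w-\tau w_t)\le2\sum_{b\ \rm stored}\big(\mathbf b^\top(w,\tau)\big)^2+8Tm\,\tau^2.$$

A new row has $\|b\|_t\le\delta$. Its lift therefore has leverage at most $2\delta^2$ relative to the deterministic block and the previously stored rows. Including more rows only lowers the leverage.

Put

$$\Pi(w)=\sum_t\eta_t\sum_jz_{j,t}\,|a_j^\top(w-w_t)|.$$

Let $V_0(w)$ be the sum of $|\mathbf b^\top(w,1)|$ over the deterministic block, and let $V(w)$ be the same sum over the stored draws. By (3) and $\Delta\le R$,

$$V_0(w)\le5Tm\,(1+e(w)/\Delta).$$

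The conditional means of $|\mathbf b^\top(w,1)|$ sum to $\theta\Pi(w)$ over the stored draws, and to $J\theta\Pi(w)$ over the draws used in $\hat h_t$.

First apply Lemma 4 to the stored draws with $\chi(y)=|y|$. This gives $V\le2\theta\Pi+V_0$.

Next apply it to all draws, with $\chi(y)=y+\theta|y|$ for those used in $\hat h_t$ and $\chi(y)=\theta|y|$ for the others. The realized absolute values cancel on the two sides. Dividing by $\theta J$ leaves

$$\sum_t(\hat h_t-\eta_th_t)^\top(w-w_t)\le2\theta\Pi+V_0.$$

The sum over stored rows in Lemma 3 is at most $V+V_0+Tm$. Combining these bounds with (12) gives, for all $w$,

$$\sum_t\eta_th_t^\top(w_t-w)\le\frac{\Pi(w)}{50}+\Lambda^3Tm\Big(1+\frac{e(w)}\Delta\Big). \tag{14}$$

The failure probabilities so far total at most $3\Lambda^{-2}$.

*Step 3: contraction.* Let $y_{j,t}=a_j^\top w_t$, and define

$$A_{j,t}(y)=\rho_j^0(y)-\rho_j^0(y_{j,t})-(z_{j,t}-\iota_j)(y-y_{j,t})+\Lambda\sigma_{j,t}z_{j,t}.$$

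This function is nonnegative on $\mathbb R$. To see this, average the tangent inequality for $\rho_j^0$ at $y_{j,t}+\sigma_{j,t}\xi$, and use (7) and the monotonicity of $\rho_j^0$.

Put $A_t(w)=\sum_jA_{j,t}(a_j^\top w)$. The nonnegative function $\bar A_{(i,+)}(y)+\bar A_{(i,-)}(-y)$ differs from $f_i(y)-\beta_i^{\rm new}y$ by a constant. Thus the new slopes are admissible, and $r^{\rm new}\le\bar A$.

Write $e=e(w)$. By (4),

$$h_t^\top(w_t-w)=e_t-e+A_t(w)-\psi_t.$$

The definition of $A_{j,t}$, condition (3) and the choice of $\iota$ give

$$\begin{aligned}\sum_jz_{j,t}|a_j^\top(w-w_t)|&\le r(w)+r(w_t)+A_t+\psi_t+4n\iota R\,(2+e+e_t)\\&\le3(e+e_t+\Delta)+A_t+\psi_t.\end{aligned}$$

Substitute both into (14), divide by $\sum_t\eta_t$, and use (13):

$$\bar e+0.98\,\bar A(w)\le(1.06+\epsilon_0/\Delta)\,e(w)+0.11\,(\bar e+\Delta).$$

At a minimizer of $F$ this gives $\bar e\le\Delta/8$, and $e(\bar w)\le\bar e$ by convexity. Now (13) gives $\epsilon_0/\Delta\le0.03$. For general $w$ we conclude that $0.98\,\bar A(w)\le1.09\,e(w)+0.11\,\Delta$, which proves the claim. ∎

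### A.1 Correctness and Cost for Problem (3)

**Correctness.** Since $f_i\ge0$, the initial slopes give $r\le F\le e+R$. Apply Lemma 5 with $\Delta=R,R/2,\dots$. There are at most $\Lambda$ phases, and the last has $\Delta\in[\epsilon,2\epsilon)$. The output satisfies $e\le\epsilon$ with probability at least $1-3/\Lambda\ge9/10$.

**Sampling.** Machine $k$ reports the smallest power of two $\Omega_k$ that is at least $\sum_{j\text{ on }k}z_j\omega_j$. By (6), $\sum_k\Omega_k\le4mH_t$. For each draw, the master selects machine $k$ with probability $\theta\eta_t\Omega_k/(\delta m)$. These probabilities sum to less than one. The selected machine returns piece $j$ with probability $z_j\omega_j/\Omega_k$, and zero otherwise. This realizes step 4 exactly, and all draws are made in parallel.

**Step size.** The vector $(M_t^{-1/2}h_t,N_t)\in\mathbb R^{d+d^2}$ has norm $(G_t^2+H_t^2)^{1/2}$. It is the sum of a public vector and $K$ private vectors, the $k$-th of norm at most $2\Omega_k$.

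The sketch of [27] estimates the Euclidean norm of a fixed vector within 10%, with failure probability $e^{-\Lambda}$, from $O(\Lambda)$ inner products with four-wise independent sign vectors. The master broadcasts fresh seeds of $O(\Lambda)$ bits each. Machine $k$ returns its inner products rounded to multiples of $2^{-\Lambda}\Omega_k$. The estimator is the square root of a median of means of squares, so rounding changes it by at most $2^{-\Lambda}\cdot4mH_t$. This accuracy suffices for step 3.

**Message lengths.** A good iteration has $M_t/2\preceq M_{t+1}\preceq2M_t$. The binary exponents of $\omega_j$, $\Omega_k$ and $\eta_t$ are therefore $O(T+\Lambda)$ in magnitude and take $O(\Lambda)$ bits. A row takes $O(s\Lambda)$ bits. We abort if a message would be longer or if the sampling probabilities are invalid. Neither happens while the iterations are good.

An iteration uses a constant number of rounds and $\tilde O(sm)$ bits per link. The reduce step transmits $v$ exactly with $O(d\Lambda)$ bits per link. The totals are $\tilde O(\sqrt d)$ rounds and $\tilde O(sd)$ bits per link.

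In each iteration, forming $M_t^{-1}$ and the transformed sketches takes $\tilde O(d^3)$ operations. Each piece then takes $\tilde O(s^2)$ operations.

### A.2 Reduction of RLM and the Duality Gap

**Smooth losses.** Since $P(0)\le1$, the minimizer satisfies $\|w_*\|_2\le\sqrt{2/\lambda}$. Outside the interval $|y|\le1+\sqrt{2/\lambda}$, continue each $\phi_i$ and $g_l$ by its tangent, and then take the positive part. Call the resulting convex objective $P^\circ$.

It agrees with $P$ on the unit ball around $w_*$. By strong convexity on that ball, every $w$ with $P^\circ(w)-P(w_*)<\lambda/2$ lies in the ball, and so $P(w)=P^\circ(w)$.

Nonnegativity and smoothness give $|\phi_i'(0)|\le\sqrt{2/\gamma}$. All terms of $P^\circ$ therefore have slopes bounded by a number $c_0\ge1$ that is polynomial in the parameters. The modified $g_l$ is at least $|y|-1/2$, so $\|w\|_1\le d+P^\circ(w)/\lambda$.

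Give the $d$ regularization terms to one machine as examples $\mathbf e_l$, and drop any zero examples. Then $F=P^\circ/c_0$ has the form (3) for any power of two $R\ge d+c_0/\lambda$. Appendix A.1 yields $w$ with

$$P(w)-P(w_*)\le\epsilon':=\min\big\{\lambda/4,\ \epsilon\,(1+1/(\lambda\gamma))^{-2}\big\}.$$

Set $\alpha_i=-\phi_i'(x_i^\top w)$ and $p=(\lambda n)^{-1}\sum_i\alpha_ix_i$. Define $p_*$ from $w_*$ in the same way. Then $w_*=\nabla g^*(p_*)$ and $\|p-p_*\|_2\le\|w-w_*\|_2/(\lambda\gamma)$. Fenchel's equality and the 1-smoothness of $g^*$ give

$$\begin{aligned}P(w)-D(\alpha)&=\lambda\big[g(w)+g^*(p)-p^\top w\big]\\&\le\lambda\big[g(w)-g(w_*)-p_*^\top(w-w_*)\big]-\lambda(p-p_*)^\top(w-w_*)+\tfrac\lambda2\|p-p_*\|_2^2.\end{aligned}$$

The first term is at most $\epsilon'$, because $-\lambda p_*$ is the gradient of the convex average loss at $w_*$. Also $\lambda\|w-w_*\|_2^2\le2\epsilon'$. The gap is thus at most $\epsilon'(1+1/(\lambda\gamma))^2\le\epsilon$.

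**Lipschitz losses.** Replace $\phi_i$ by its Moreau envelope $\phi_i^\gamma$ with $\gamma=\epsilon/L^2$. The envelope is nonnegative and $(1/\gamma)$-smooth. It satisfies $\phi_i-\epsilon/2\le\phi_i^\gamma\le\phi_i$, and hence $(\phi_i^\gamma)^*\ge\phi_i^*$. A pair with gap $\epsilon/2$ for the smoothed problem therefore has gap at most $\epsilon$ for the original one. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Give machine $k$ the examples $\mathbf e_1,\dots,\mathbf e_d$ with losses $(z-y_{k,l})^2$, where the vectors $y_k\in\{0,1\}^d$ are independent and uniform. Let $g(w)=\|w\|_2^2/2$. Then

$$w_{*,l}=\frac{2\sum_ky_{k,l}}{K(2+\lambda d)},\qquad P(w)-P(w_*)=\frac{2+\lambda d}{2d}\|w-w_*\|_2^2.$$

For the stated $\epsilon$, rounding an $\epsilon$-minimizer recovers $\sum_ky_k$, and hence $Y=y_1\oplus\dots\oplus y_K$.

Fix the random bits so that the protocol succeeds on at least $9/10$ of the inputs. Let $\mathcal T$ be its transcript, of length at most $c$, and let $\mathrm H$ denote entropy in bits. Given $\mathcal T$, the $y_k$ remain independent. Therefore

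$$\mathrm H(Y\mid\mathcal T)\ge\max_k\mathrm H(y_k\mid\mathcal T)\ge d-c/K.$$

Fano's inequality gives $\mathrm H(Y\mid\mathcal T)\le1+d/10$, so $c\ge K(0.9d-1)$. ∎

## C Proof of Corollary 3

Maximum flow reduces to minimum-cost circulation by adding a return arc. Let the $n$ arcs have capacities $u_i\le U$ and costs $|c_i|\le U$, and let $\mathrm{OPT}\le0$ be the optimal cost. Set

$$x_i=\tfrac12(\mathbf e_{\mathrm{head}(i)}-\mathbf e_{\mathrm{tail}(i)}),\qquad\phi_i(y)=\frac{u_i}{U^2}[2y-c_i]_+,\qquad g(w)=\tfrac12\|w\|_2^2.$$

A point $\alpha$ with finite dual value corresponds to arc values $f_i=-U^2\alpha_i/2\in[0,u_i]$. Let $\partial f=2\sum_if_ix_i$ be the vector of vertex imbalances. Then

$$-nU^2D(\alpha)=c^\top f+\frac{\|\partial f\|_2^2}{2\lambda nU^2}.$$

An optimal circulation is dual feasible. For the output of Theorem 1, the right side is therefore at most $\mathrm{OPT}+nU^2\epsilon$. Since $c^\top f\ge-nU^2$, this also gives $\|\partial f\|_2^2\le4\lambda n^2U^4$. For sufficiently small inverse-polynomial $\lambda$ and $\epsilon$,

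$$c^\top f+(nU^2+1)\|\partial f\|_1<\mathrm{OPT}+1. \tag{15}$$

Each machine now pushes flow around undirected cycles of its own fractional arcs, in the direction that does not increase the cost, until those arcs form a forest. This preserves $\partial f$. It sends the endpoints, costs and capacities of the forest arcs, together with the integer imbalance vector of its other arcs. This takes $\tilde O(d)$ bits.

The master minimizes the left side of (15) over the forest arcs, holding the others fixed. This is a minimum-cost flow problem with slack arcs and integer data, so it has an integral minimizer, which still satisfies (15). An integral point with nonzero imbalance has value at least $1\ge\mathrm{OPT}+1$. The minimizer is therefore a circulation whose integer cost is below $\mathrm{OPT}+1$, so it is optimal. The master returns the forest values to their owners. ∎
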